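# Global Minimizers in High-Dimensional Sparse Additive Hazards Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave regularization of the pseudoscore loss is a standard method of variable selection in the additive hazards model, and its oracle property is known for a local minimizer. In this article, we ask whether the global minimizer shares this property when the number of covariates $p$ is at least the sample size $n$. For independent Gaussian noise variables and bounded concave penalties, including SCAD, MCP, SICA, and $L_0$, we find the exact threshold for the regularization parameter. It is the largest of three explicit terms, proportional to $\log p$, $\log(p/n)$, and $\log(p/\sqrt n)$. The first involves the average hazard and is the threshold for optimality among sparse models. The last involves the hazard at time zero. When the last exceeds the first and $p$ grows polynomially, there is a range of penalties in which the oracle estimator beats every sparse competitor, yet every global minimizer selects at least a constant multiple of $n$ variables and has error at least $n^{1/2-o(1)}$. There is no such gap for increasing marginal hazards. For Weibull-type hazards with shape below $1/2$, global minimization fails for every value of the regularization parameter and every continuous design.

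## 1 Introduction

Studies relating genomic measurements to survival routinely record more features than patients. Concave penalties are attractive for such data because they discard irrelevant features without shrinking the relevant ones (Fan and Li 2001). The price is a nonconvex objective, and much of the theory concerns one well-behaved local minimizer.

For least squares, the distinction between local and global solutions is well understood. Kim, Choi, and Oh (2008) and Kim and Kwon (2012) gave conditions for global optimality of the oracle estimator. Zhang and Zhang (2012) treated $p>n$ through *null consistency*, the requirement that the penalized fit to slightly inflated pure noise be zero. For other losses it is common to restrict the competitors, either to small models (Fan and Lv 2011) or to an $L_1$-ball (Loh and Wainwright 2015).

In the additive hazards model, a subject with covariates $Z\in\mathbb R^p$ has hazard
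$$\lambda_0(t)+\beta_0^TZ,\tag{1}$$
with $\lambda_0$ unspecified. The pseudoscore of Lin and Ying (1994) integrates to a quadratic loss. Its $L_1$-regularization was studied by Leng and Ma (2007), Martinussen and Scheike (2009), and Gaïffas and Guilloux (2012), and was used for inference by Hou, Bradic, and Xu (2023). The work closest to ours is Lin and Lv (2013). They proved that concave regularization has a local minimizer with the oracle property, even when $p$ grows nonpolynomially. They also proved optimality on coordinate subspaces where the objective is convex. To our knowledge, the unrestricted minimizer has not been studied.

Since the loss is quadratic, one might expect the least-squares theory to carry over, with the variance of the pseudoscore as the noise level. We show that it does not. The simplest case is the $L_0$-penalty, with a cost of $w/n$ per variable. Suppose that the noise variables are independent Gaussians and that the marginal hazard is decreasing, with initial value $h_0$ and average $\bar h$. Among sparse models, the true model wins when $w$ exceeds $\bar h\log p$, the analog of the risk inflation criterion of Foster and George (1994). Among all models, the sharp threshold is
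$$w=\max\{\bar h\log p,\ h_0\log(p/\sqrt n)\}.\tag{2}$$
The second term arises because many noise variables, none useful alone, can jointly fit the earliest failures. Our main theorem gives the threshold for a general hazard and a general bounded concave penalty.

Section 2 sets up the problem. Section 3 gives the threshold and describes what happens below it. Section 4 treats minimization over sparse models, and Section 5 contains some discussion. Proofs are in the Appendices.

## 2 Regularization Problem

### 2.1 Loss Function

We observe $n$ independent copies of $(X,\Delta,Z)$, where $X\le\tau$ is the follow-up time and $\Delta$ is the failure indicator. Covariates are time independent, model (1) holds, and failure and censoring are conditionally independent given $Z$. Put $N_i(t)=I(X_i\le t,\Delta_i=1)$ and $Y_i(t)=I(X_i\ge t)$, and let $\bar Z(t)$ be the mean of the covariates at risk at time $t$. The loss is $L(\beta)=\frac12\beta^TV\beta-b^T\beta$, where
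$$b=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i-\bar Z(t)\}\,dN_i(t),\qquad V=\frac1n\sum_{i=1}^n\int_0^\tau Y_i(t)\{Z_i-\bar Z(t)\}^{\otimes2}\,dt .$$
We study the global minimizers $\hat\beta$ of
$$Q(\beta)=L(\beta)+P_\lambda(\beta),\qquad P_\lambda(\beta)=\sum_jp_\lambda(|\beta_j|).$$

Relabel the subjects so that $X_1\le\dots\le X_n$, breaking ties by the original index. For $i<n$ define
$$H_i=\sqrt{\frac{n-i}{n-i+1}}\Big(Z_i-\frac1{n-i}\sum_{l>i}Z_l\Big),\qquad \delta_i=\sqrt{\frac{n-i}{n-i+1}}\,\Delta_i .$$
The $H_i$ are the classical Helmert contrasts. Let $H$ be the $(n-1)\times p$ matrix with rows $H_i^T$.

**Lemma 1** (Least-squares form). *Almost surely, $nL(\beta)=f(H\beta)$, where $f(\xi)=\sum_{i<n}(\frac12X_i\xi_i^2-\delta_i\xi_i)$.*

Thus $L$ is a weighted least-squares loss with responses $\delta_i/X_i$ and weights $X_i$. A saturated fit attains $-(2n)^{-1}\sum_i\delta_i^2/X_i$, which diverges whenever the hazard is positive at time zero. In ordinary least squares the corresponding quantity stays bounded.

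### 2.2 Penalty Function

**Condition 1.** $p_\lambda(t)=\lambda^2\phi(t/\lambda)$, where $\phi$ is a fixed nondecreasing concave function on $[0,\infty)$ with $\phi(0)=0$ and $\omega=\phi(\infty)\in(0,\infty)$.

The penalty will enter the threshold only through
$$\psi(\mu)=\frac14\inf_{x>0}\{\mu x+\phi(x)/x\}^2,\qquad\mu>0 .$$
This function has a simple meaning: $\mu t^2-ut+p_\lambda(|t|)\ge0$ for all $t$ if and only if $u^2\le4\lambda^2\psi(\mu)$. The main examples are the following.

- For the $L_0$-penalty, $\phi(x)=\omega I(x>0)$ and $\psi(\mu)=\omega\mu$.
- For MCP (Zhang 2010) and SCAD (Fan and Li 2001) with shape parameter $a$, we have $\omega=a/2$ and $\omega=(a+1)/2$, respectively. In both cases $\psi(\mu)=\min(\omega\mu,1/4)$.
- SICA (Lv and Fan 2009) with shape parameter $a\lambda$ corresponds to $\phi(x)=\omega x/(a+x)$. Here $\psi(\mu)=(\sqrt{\omega\mu'}-a\mu'/2)^2$ with $\mu'=\min(\mu,\omega/a^2)$.

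## 3 Theoretical Properties

Let $A$ be the support of $\beta_0$ and $s=|A|$. The *oracle estimator* $\tilde\beta$ minimizes $L$ over vectors supported in $A$. Define
$$y(t)=\Pr(X\ge t),\qquad e(t)=E(Z_A\mid X\ge t),\qquad D(t)=y(t)\operatorname{Cov}(Z_A\mid X\ge t).$$
The *marginal hazard* is $h(t)=\lambda_0(t)+\beta_{0A}^Te(t)$, so that $E\,dN_i(t)=h(t)y(t)\,dt$. With $m=EX$, the *average hazard* is $\bar h=E\Delta/m$.

**Condition 2.**

(i) The law of $(X,\Delta,Z_A)$ does not depend on $n$. Moreover, $X>0$ almost surely, $y(\tau)>0$, $E\Delta>0$, $E\|Z_A\|_2^2<\infty$, and $\int_0^\tau D(t)\,dt$ is positive definite.

(ii) The limit $h_0=h(0+)$ exists and is finite.

(iii) The variables $Z_j$, $j\notin A$, are independent standard normal and independent of $(X,\Delta,Z_A)$.

(iv) $p\ge n$ and $\log p=o(n)$.

Part (iii) fixes an ensemble in which exact constants can be computed. The active covariates may be dependent, discrete, or unbounded, and censoring may depend on them. Section 3.3 dispenses with parts (ii) and (iii).

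For $\theta\ge0$, write $D_k=\int_0^\tau(1+\theta t)^{-k}D(t)\,dt$ and define
$$\Gamma(\theta)=\frac12\int_0^\tau\frac{\theta h(t)y(t)}{1+\theta t}\,dt-\frac12\beta_{0A}^T(D_0-D_1D_2^{-1}D_1)\beta_{0A},\tag{3}$$
$$B(\theta)=\frac12E\log(1+\theta X),\qquad\Psi(\theta)=\int_0^\theta\psi\{B'(u)\}\,du,\qquad R(\theta)=\frac{\Gamma(\theta)}{\Psi(\theta)} .$$
The quadratic form in (3) equals $\min_\alpha\int_0^\tau\|D(t)^{1/2}\{\beta_{0A}-\alpha/(1+\theta t)\}\|_2^2\,dt$. Hence it is nonnegative, bounded, and $O(\theta^2)$ at zero. Also, $\psi(\mu)/\mu\to\omega$ as $\mu\to0$. The limits of $R$ at zero and infinity, and its supremum, are therefore
$$R_0=\frac{m\bar h}{2\psi(m/2)},\qquad R_\infty=\frac{h_0}\omega,\qquad R_*=\sup_{\theta>0}R(\theta)<\infty .$$
We write "w.h.p." for "with probability tending to one."

### 3.1 Global Oracle Property

**Theorem 1** (Sharp threshold). *Assume Conditions 1 and 2, fix $\varepsilon>0$, and let*
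$$\Lambda^*=\max\{R_0\log p,\ \ R_*\log(p/n),\ \ R_\infty\log(p/\sqrt n)\}.\tag{4}$$

*(a) If $n\lambda^2\ge(1+\varepsilon)\Lambda^*$ and $\lambda\to0$, then w.h.p. every global minimizer has support $A$ and satisfies $\|\hat\beta-\tilde\beta\|_1\le C\lambda$ for a constant $C$. If $\phi$ is eventually constant, as for SCAD, MCP, and $L_0$, then w.h.p. $\tilde\beta$ is the unique global minimizer.*

*(b) If $n\lambda^2\le(1-\varepsilon)\Lambda^*$, then w.h.p. every global minimizer selects a variable outside $A$.*

The terms of (4) correspond to three kinds of competitor. The first adds a single noise variable. The second combines on the order of $n/\log p$ noise variables into a fit of constant size. The third nearly saturates the loss, for which it suffices to approximate a given vector to relative accuracy $n^{-1/2}$.

A count explains the last logarithm. With $k$ variables, such an approximation becomes possible when $\binom pkn^{-(n-k)/2}$ is large, that is, when $k\log(p/\sqrt n)\approx\frac n2\log n$. It lowers $nL$ by about $\frac12h_0n\log n$, which is $h_0\log(p/\sqrt n)$ per variable.

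**Corollary 1** (Monotone hazards). *Assume Conditions 1 and 2.*

*(a) If $h$ is nondecreasing, then $\Lambda^*=R_0\log p$ for every penalty.*

*(b) If $h$ is nonincreasing and the penalty is $L_0$, then $\omega\Lambda^*$ is given by (2).*

A decreasing marginal hazard is typical of model (1). Suppose that the baseline is constant, censoring is independent of the covariates, and $\beta_0\ne0$. Then $h'(t)=-\operatorname{Var}(\beta_0^TZ\mid X\ge t)<0$. The second term in (2) is then the larger one for $p=n^\gamma$ with $\gamma$ large enough.

For SCAD and MCP, $R_0=\bar h\max(2m,1/\omega)$. With $p=n^\gamma$, the third term of (4) exceeds the first exactly when
$$\frac{h_0}{\bar h}>\frac{2\gamma}{2\gamma-1}\max(2m\omega,1).$$

The middle term matters for hazards with an early peak. For example, take $\beta_0=0$ and the $L_0$-penalty. Then $\omega R(\theta)$ is the average of $h$ with weight $y(t)/(1+\theta t)$. If $h_0\le\bar h$ and $h(t)$ is negatively correlated with $t$ under the weight $y(t)$, then $R_*>R_0\ge R_\infty$.

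### 3.2 Behavior Below the Threshold

Below the third term of (4), the global minimizer is far from any sparse vector of bounded size.

**Theorem 2** (Dense global minimizers). *Assume Conditions 1 and 2 with $h_0>0$. Suppose that*
$$\frac{\log p}{\log n}\to\gamma\in[1,\infty),\qquad\frac{n\lambda^2}{R_\infty\log(p/\sqrt n)}\to\rho\in(0,1).$$
*Then $\min Q=-\frac12\{1-\rho+o_p(1)\}h_0\log n$. For each $\varepsilon>0$, w.h.p. every global minimizer satisfies*
$$\|\hat\beta_{A^c}\|_0\ge\frac{(1-\varepsilon)n}{2\gamma-1},\qquad\|\hat\beta-\beta_0\|_2\ge n^{1/2-\varepsilon}.$$

When the third term is the largest, the transition is therefore discontinuous. For SCAD or MCP, an arbitrarily small relative decrease of $\lambda$ across the threshold replaces the oracle estimator by one whose error is at least $n^{1/2-o(1)}$.

### 3.3 Unbounded Hazards

If the hazard is sufficiently singular at zero, no choice of $\lambda$ helps. This requires neither normality nor independence of the noise variables. Let $\operatorname{sd}(\beta)=n^{-1/2}\|H\beta\|_2$, which is the sample standard deviation of the fitted excess risks $\beta^TZ_i$.

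**Theorem 3** (Failure of the entire path). *Assume Conditions 1 and 2(i), with $A\ne\emptyset$. Suppose that $Z$ has a density, $p\ge n-1$, and*
$$t^{-1/2}\Pr(X\le t,\Delta=1)\to\infty\quad\text{as }t\to0 .$$
*For each $M>0$, the following holds w.h.p., simultaneously for all $\lambda>0$. No global minimizer has support $A$, and every global minimizer satisfies either $\|\hat\beta\|_1\le1/M$ or $\operatorname{sd}(\hat\beta)\ge M$.*

For example, take $p=n$ independent $U(0,1)$ covariates, hazard $t^{-2/3}+Z_1$, and no censoring before $\tau=1$. The baseline is integrable and the population version of $V$ is diagonal. The conditions of Lin and Lv (2013, Theorem 2) hold for SCAD with $\lambda=n^{-1/4}$, so a local minimizer has the oracle property. By Theorem 3, no rule for choosing $\lambda$ makes the global minimizer select the true model.

## 4 Implications for Implementation

A bound on the model size removes the last two terms of (4).

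**Theorem 4** (Sharp threshold among sparse models). *Assume Conditions 1 and 2, and let $s<k_n=o(n/\log p)$. Both parts of Theorem 1 hold for the minimizers of $Q$ over $\{\|\beta\|_0\le k_n\}$, with $\Lambda^*$ replaced by $R_0\log p$.*

Between $R_0\log p$ and $\Lambda^*$, the true model is thus the best sparse model but not the best model. Lin and Lv (2013) suggest stopping the solution path at a prescribed sparsity level to save computing time. Theorems 2 and 4 give a statistical reason for such a limit. They also show that choosing among local minimizers by their objective values is unsafe without one, since an optimizer that searches more thoroughly can return a much worse estimate.

## 5 Discussion

Near the truth, the pseudoscore loss behaves like least squares with a noise level set by the average hazard. Its global minimum also depends on when the failures occur. In the nearly saturated regime, only the hazard at time zero matters.

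Our exact constants are proved for a fixed active set and independent Gaussian noise variables. The asymptotics involve logarithms and may set in slowly, and we have not assessed their finite-sample accuracy. It would be of interest to find the threshold for correlated or discrete designs, and to determine whether weighting the pseudoscore by an estimate of $1/h(t)$ closes the gap.

## Appendix A: Proofs

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Lambda=n\lambda^2$, $q=p-s$, and $\log_+=\max(\log,0)$. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. We use standard Gaussian, Bernstein, and singular value bounds, for which see Vershynin (2018).

### A.1 Preliminary Identities

*Proof of Lemma 1.* Adding subject $i$ to the set $\{i+1,\dots,n\}$ increases the centered sum of squares by $H_i^{\otimes2}$. Therefore
$$\sum_iY_i(t)\{Z_i-\bar Z(t)\}^{\otimes2}=\sum_{i<n}Y_i(t)H_i^{\otimes2}.$$
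A failure time is almost surely not tied with another observed time, so $\Delta_i\{Z_i-\bar Z(X_i)\}=\delta_iH_i$ for $i<n$. The left side vanishes for $i=n$. For any continuously differentiable function $a$, it follows that
$$\begin{aligned}\sum_{i<n}a(X_i)\delta_iH_i&=\sum_i\int a\,(Z_i-\bar Z)\,dN_i,\\ \sum_{i<n}\{a(X_i)-a(0)\}H_i^{\otimes2}&=\sum_i\int a'\,Y_i(Z_i-\bar Z)^{\otimes2}\,dt .\end{aligned}\tag{A.1}$$
Take $a=1$ in the first identity and $a(t)=t$ in the second. ∎

*The penalty.* By concavity, $p_\lambda$ is subadditive, and
$$p_\lambda(t)\ge\phi(1)\lambda\min(t,\lambda),\qquad p_{\lambda_1}\le(\lambda_1/\lambda)p_\lambda\quad(\lambda_1\le\lambda).\tag{A.2}$$
For $x>0$, let $\phi'$ denote the right derivative and put
$$\kappa(x)=\phi(x)-x\phi'(x)/2,\qquad\chi(x)=\phi'(x)/(2x).$$
These are the coefficients of the local quadratic approximation of Fan and Li (2001). They satisfy $\phi(z)\le\kappa(x)+\chi(x)z^2$ for all $z\ge0$, with equality at $z=x$. Since $\phi$ and $\phi-x\phi'$ are nondecreasing, $\kappa$ is nondecreasing, with values in $(0,\omega]$.

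The majorization gives $\psi(\mu)\le\kappa(x)\{\mu+\chi(x)\}$. By the arithmetic–geometric mean inequality, the right side is at most $\frac14\{\mu x+\phi(x)/x\}^2$. Hence
$$\psi(\mu)=\inf_{x>0}\kappa(x)\{\mu+\chi(x)\}.\tag{A.3}$$
In particular, $\psi$ is concave and $\psi(\mu)/\mu$ is nonincreasing. Splitting the infimum defining $\psi$ at any $z>0$ gives
$$\min\{\phi(z)\mu,\ \phi(z)^2/(4z^2)\}\le\psi(\mu)\le\omega\mu .$$
Thus $\psi>0$, and $\psi(\mu)/\mu\to\omega$ as $\mu\to0$.

*Existence of minimizers.* Consider the sum of $P_\lambda$ and a convex quadratic that is bounded below. The quadratic is constant along null vectors of its Hessian. Suppose that such a vector is supported within the support of the current point. Along it, the penalty is concave and nonnegative until a coordinate vanishes, so the support can be reduced without increasing the objective. On a support carrying no null vector, the objective is coercive and lower semicontinuous. The minimum is therefore attained.

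*The profile loss.* Assume Condition 2. Helmert contrasts are orthonormal, so $G=H_{A^c}$ has independent standard normal entries. It is independent of the *active data* $(X_i,\Delta_i,Z_{iA})_{i\le n}$. Denote its columns by $G_j$, and let $W=\operatorname{diag}(X_1,\dots,X_{n-1})$. Define
$$F_0(\xi)=\min_\alpha f(H_A\alpha+\xi),\qquad F_\theta(\xi)=\min_z\{F_0(\xi+z)+\|z\|^2/(2\theta)\}.$$
The Hessian $K$ of $F_0$ satisfies $0\preceq K\preceq W\preceq\tau I$, and $W-K$ has rank at most $s$. With $K_\theta=K(I+\theta K)^{-1}$,
$$F_\theta(\xi)=\min f+\tfrac12(\xi-W^{-1}\delta)^TK_\theta(\xi-W^{-1}\delta).\tag{A.4}$$
The *gain* from noise coefficients $v\in\mathbb R^q$ is
$$g(v)=F_0(0)-F_0(Gv)=r^TGv-\tfrac12v^TG^TKGv,\qquad r=\delta-WH_A\tilde\beta_A .$$
Finally, put
$$\Gamma_n(\theta)=\frac{F_0(0)-F_\theta(0)}n,\qquad B_n(\theta)=\frac{\log\det(I+\theta K)}{2n},\qquad\Psi_n(\theta)=\int_0^\theta\psi(B_n').$$
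Note that $\operatorname{tr}K_\theta=2nB_n'(\theta)$ and $g\le n\Gamma_n(\infty)$.

Let $\zeta$ be a standard normal vector, $u\ge0$, $T>0$, and $\theta'=\theta+u^2/T$. Diagonalizing $K$ in (A.4) and integrating each coordinate gives
$$E\exp\{-F_\theta(\xi+u\zeta)/T\}=\exp\big[-F_{\theta'}(\xi)/T-n\{B_n(\theta')-B_n(\theta)\}\big].\tag{A.5}$$

### A.2 Concentration Results

Let $S_n(\theta)=n^{-1}\sum_i\theta\Delta_i/(1+\theta X_i)$.

**Lemma A.1** (Limits of the profile loss). *Assume Conditions 1 and 2.*

*(a) In probability, $\tilde\beta_A\to\beta_{0A}$ and $\|r\|^2/n\to E\Delta$. Also $\Gamma_n(\theta)/\theta\to\Gamma(\theta)/\theta$ and $B_n'(\theta)\to B'(\theta)$, uniformly on bounded intervals.*

*(b) $S_n(n)=\{h_0+o_p(1)\}\log n$. For each $\varepsilon>0$ there is a $C$ such that w.h.p., for all $\theta>0$,*
$$2\Gamma_n(\theta)\le(h_0+\varepsilon)\log_+(\theta\wedge n)+C,\qquad2\Psi_n(\theta)\ge(1-\varepsilon)\omega\log_+\theta-C .$$

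*Proof.* (a) Minimizing first over $z$ and then over $\alpha$ gives
$$2\Gamma_n(\theta)=\frac1n\sum_{i<n}\frac{\theta\delta_i^2}{1+\theta X_i}+b_\theta^TV_\theta^{-1}b_\theta-b_0^TV_0^{-1}b_0,\tag{A.6}$$
where
$$b_\theta=\frac1n\sum_{i<n}\frac{\delta_iH_{iA}}{1+\theta X_i},\qquad V_\theta=\frac1n\sum_{i<n}\frac{X_iH_{iA}^{\otimes2}}{1+\theta X_i}.$$
Since $y(\tau)>0$, the Glivenko–Cantelli theorem gives $\bar Z_A\to e$ uniformly. For the same reason, $\delta_i^2=\Delta_i\{1+o_p(1)\}$ uniformly in $i$. After division by $n$, the active blocks of the two sums in (A.1) therefore converge to $\int a(t)D(t)\,dt\,\beta_{0A}$ and $\int a'(t)D(t)\,dt$.

Hence $b_\theta\to D_1\beta_{0A}$ and $V_\theta\to D_2$. This gives $\tilde\beta_A\to\beta_{0A}$ and $\Gamma_n(\theta)\to\Gamma(\theta)$. Taking $a=t$ in the first sum and $a=t^2$ in the second gives
$$\|r\|^2/n\to E\Delta-2\beta_{0A}^T\!\int tD(t)\,dt\,\beta_{0A}+\beta_{0A}^T\!\int2tD(t)\,dt\,\beta_{0A}=E\Delta .$$

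By eigenvalue interlacing, $B_n'(\theta)$ differs from $(2n)^{-1}\sum_iX_i/(1+\theta X_i)$ by $O(1/n)$, so it converges to $B'(\theta)$. By (A.4), $\Gamma_n(\theta)/\theta$ is nonincreasing and equals $\|r\|^2/(2n)$ at zero. The function $B_n'$ is nonincreasing as well. The limits are continuous, so both convergences are locally uniform.

(b) Condition 2(ii) gives $ES_n(\theta)=\{h_0+o(1)\}\log\theta$ as $\theta\to\infty$, and $\operatorname{Var}S_n(\theta)\le C\theta/n$ for $\theta\ge1$. This proves the first claim. The variable $S_n^\circ(\theta)=n^{-1}\sum_i\theta\Delta_i/(1+\theta X_i)^2$ has bounded mean and the same variance bound.

We have $V_\theta\succeq V_0/(1+\theta\tau)$, and $n^{-1}\sum_i\|H_{iA}\|^2\le C$ w.h.p. By (A.6) and the Cauchy–Schwarz inequality,
$$2\Gamma_n(\theta)\le S_n(\theta)+CS_n^\circ(\theta)\qquad(\theta\ge1).$$
Apply Chebyshev's inequality to both sums at $\theta=2^i\le2n(\log n)^{3/2}$, $i\ge1$, with deviation a small multiple of $i$. The total failure probability is at most $C\sum_i2^i/(ni^2)=O\{(\log n)^{-1/2}\}$. Since $\Gamma_n$ is increasing, its bound follows for $\theta\le n$.

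W.h.p. no failure occurs before time $1/(n\log n)$. On that event,
$$2\Gamma_n(\infty)\le\frac1n\sum_i\frac{\Delta_i}{X_i}\le\{1+o(1)\}S_n\big(n(\log n)^{3/2}\big),$$
which handles $\theta>n$.

Finally, $2\theta B_n'(\theta)$ is nondecreasing, is at most one, and converges to $E\{\theta X/(1+\theta X)\}$. W.h.p. it therefore exceeds $1-\varepsilon/2$ for all $\theta$ beyond a fixed constant. Since $\psi(\mu)/\mu\to\omega$, the bound on $\Psi_n$ follows. ∎

Now condition on the active data. Gaussian and Bernstein inequalities, with $\log p=o(n)$, show that for fixed $\Theta$, w.h.p.,
$$\begin{gathered}\|G^Tr/n\|_\infty+\|V_{AA^c}\|_{\max}\le C\sqrt{\log p/n},\qquad\|V_{A^cA^c}-mI\|_{\max}=o(1),\\ \max_j\sup_{\theta\le\Theta}\Big|\frac{G_j^TK_\theta G_j}{2nB_n'(\theta)}-1\Big|=o(1).\end{gathered}\tag{A.7}$$
Uniformity in $\theta$ follows from a finite grid and the comparison
$$K_\theta\preceq K_{\theta'}\preceq\{1+\tau(\theta-\theta')\}K_\theta\qquad(\theta'\le\theta).\tag{A.8}$$

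### A.3 Upper Bound on the Gain

The next lemma is a sharp form of null consistency. Its proof combines Maurey's randomized approximation (Pisier 1981) with a multilevel first-moment bound of the kind used for the generalized random energy model (Derrida 1985).

**Lemma A.2** (Gain versus penalty). *Assume Conditions 1 and 2 and $\Lambda\asymp\log p$. Fix $\varepsilon,c_0>0$. Each of the following holds w.h.p.*

*(a) If $\Lambda\ge\Lambda^*+c_0\log p$, then $g(v)\le(1+\varepsilon)nP_\lambda(v)$ for all $v$.*

*(b) If $\Lambda\ge(R_0+c_0)\log p$, the same bound holds for all $v$ with $\|v\|_0\le k_n=o(n/\log p)$.*

*(c) If $\Lambda\ge(R_\infty+c_0)\log(p/\sqrt n)$, then $g(v)\le(1+\varepsilon)nP_\lambda(v)+Cn$ for all $v$.*

*Proof. Step 1: Reduction to a lattice.* Let $\eta=\min\{1,\varepsilon\phi(1)/(2\tau)\}$. Round the coordinates of $v$, independently and without bias, to adjacent points of $\lambda\eta\mathbb Z$. Call the result $v'$. Its support lies in that of $v$, and $EP_\lambda(v')\le P_\lambda(v)$ by concavity.

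By (A.2), $\operatorname{Var}v_j'\le\lambda\eta\min(|v_j|,\lambda)\le\eta p_\lambda(|v_j|)/\phi(1)$. By (A.7), $G_j^TKG_j\le2\tau n$. Hence
$$Eg(v')=g(v)-\tfrac12\sum_jG_j^TKG_j\operatorname{Var}v'_j\ge g(v)-\tfrac\varepsilon2nP_\lambda(v).$$
It thus suffices to prove the lemma for nonzero $v\in(\lambda\eta\mathbb Z)^q$, with $\varepsilon/2$ in place of $\varepsilon$.

Choose $J$ with $(1+\varepsilon/2)\phi(J\eta)\ge\omega$. Write $v=\sum_{l=1}^Jv^{(l)}$. For $l<J$, the vector $v^{(l)}$ holds the coordinates of magnitude $\lambda\eta l$, and $v^{(J)}$ holds all larger ones. Set
$$k_l=\|v^{(l)}\|_0,\qquad M_l=\|v^{(l)}\|^2/(\lambda\eta)^2,\qquad M=\sum_lM_l .$$
Let $(\kappa_l,\chi_l)=(\kappa(\eta l),\chi(\eta l))$ for $l<J$, and $(\kappa_J,\chi_J)=(\omega,0)$. The $\kappa_l$ are nondecreasing, $\psi(\mu)\le\kappa_l(\mu+\chi_l)$ for every $l$, and
$$\bar P(v):=\sum_l\big(\lambda^2\kappa_lk_l+\chi_l\|v^{(l)}\|^2\big)\le(1+\varepsilon/2)P_\lambda(v).$$

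*Step 2: A uniform inequality.* Call $(k_l,M_l)_{l\le J}$ the *type* of $v$. There are at most $(M+1)^{2J}$ types with a given $M$. Given the type, the number of choices for $v^{(l)}$ is at most $e^{\mathcal C_l}$, where
$$\mathcal C_l=k_l\log\big(Cp\,M_l^{1/2}k_l^{-3/2}\big),$$
and $\mathcal C_l=0$ if $k_l=0$. Indeed, there are at most $(ep/k_l)^{k_l}$ supports. Since $k_l\le M_l$, a volume comparison gives at most $(C\sqrt{M_l/k_l})^{k_l}$ lattice points on each.

Fix a constant $\sigma>0$. Define $T_l=\sigma\kappa_l$, $\theta_0=0$, $\theta_l=\theta_{l-1}+\|v^{(l)}\|^2/T_l$, and $\xi_l=G\sum_{i>l}v^{(i)}$. Put
$$U_l=\frac{F_{\theta_l}(\xi_l)-F_{\theta_{l-1}}(\xi_{l-1})}{T_l}+n\{B_n(\theta_l)-B_n(\theta_{l-1})\}.$$
The vectors $Gv^{(l)}$ are independent Gaussians. Applying (A.5) successively gives $E\exp(\sum_{l\ge i}U_l)=1$ for each $i$, conditionally on the active data. This sum depends on $v$ only through its type and $(v^{(l)})_{l\ge i}$.

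By Markov's inequality and a union bound, with probability at least $1-J/\log n$, for all $v$ and $i$,
$$\sum_{l\ge i}U_l\le\sum_{l\ge i}\mathcal C_l+\ell(M),\qquad\ell(M)=(2J+2)\log(M+1)+\log\log n .$$
Multiply by $T_i-T_{i-1}\ge0$, with $T_0=0$, and sum over $i$. This gives $\sum_lT_lU_l\le\sum_lT_l\mathcal C_l+\sigma\omega\ell(M)$.

Write $\theta=\theta_J$. By telescoping,
$$g(v)=n\Gamma_n(\theta)+\sum_lT_lU_l-n\sum_lT_l\{B_n(\theta_l)-B_n(\theta_{l-1})\}.$$
Moreover,
$$T_l\{B_n(\theta_l)-B_n(\theta_{l-1})\}+\chi_l\|v^{(l)}\|^2=\sigma\int_{\theta_{l-1}}^{\theta_l}\kappa_l(B_n'+\chi_l)\ge\sigma\int_{\theta_{l-1}}^{\theta_l}\psi(B_n').$$
Combining these relations, we obtain, w.h.p. and for all nonzero lattice vectors,
$$g(v)-n\bar P(v)\le n\{\Gamma_n(\theta)-\sigma\Psi_n(\theta)\}+\sum_l\kappa_l(\sigma\mathcal C_l-\Lambda k_l)+\sigma\omega\ell(M).\tag{A.9}$$
Here $\theta\asymp\|v\|^2\asymp M\log p/n$. We use (A.9) with three values of $\sigma$.

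*Step 3: Small vectors.* Take $\sigma=R_0+c_0$ and suppose that $\Lambda\ge\sigma\log p$. By Lemma A.1(a), there is a constant $a_0>0$ such that, for $\|v\|\le a_0$, the first term on the right of (A.9) is at most $-cn\theta\le-cM\log p$. Since $\mathcal C_l-k_l\log p\le CM_l$, the other terms total at most $CM+C\log\log n$. Hence $g(v)\le n\bar P(v)$ for $\|v\|\le a_0$.

*Step 4: Moderate vectors.* Take $\sigma=R_*+c_0$ and suppose that $\Lambda\ge\sigma\log(p/n)$. Let $a_0\le\|v\|\le a_1$, for any fixed $a_1$. The first term is at most $-cn$. Since $k_l\le M=O(n/\log p)$,
$$\mathcal C_l-k_l\log(p/n)\le k_l\log(n/k_l)+CM_l=o(n).$$
Again $g(v)\le n\bar P(v)$.

*Step 5: Large vectors.* Take $\sigma=R_\infty+c_0$ and suppose that $\Lambda\ge\sigma\log(p/\sqrt n)$. As $\sigma\omega>h_0$, we can choose $\varepsilon_1>0$ with $h_0+2\varepsilon_1\le(1-3\varepsilon_1)\sigma\omega$.

If $k_J\ge(1-3\varepsilon_1)n$, then $p\ge n$ and Lemma A.1(b) give
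$$n\bar P(v)\ge\Lambda\omega k_J\ge\tfrac12(h_0+2\varepsilon_1)n\log n\ge n\Gamma_n(\infty)\ge g(v).$$

Suppose instead that $k_J<(1-3\varepsilon_1)n$. For $l<J$ we have $M_l\le J^2k_l$, so
$$\mathcal C_l-k_l\log(p/\sqrt n)\le k_l\log(C\sqrt n/k_l)\le Cn .$$
For $l=J$, we use $M\le n\theta$, which holds for large $n$:
$$\mathcal C_J-k_J\log\frac p{\sqrt n}=\frac{k_J}2\log\frac{M_J}{n^2}+\frac{3k_J}2\log\frac{Cn}{k_J}\le\frac{k_J}2\log_+\frac\theta n+Cn .$$
By Lemma A.1(b), the right side of (A.9) is at most
$$\frac n2\Big[(h_0+\varepsilon_1)\log_+(\theta\wedge n)+(1-3\varepsilon_1)\sigma\omega\log_+\frac\theta n-(1-\varepsilon_1)\sigma\omega\log_+\theta\Big]+Cn+C\log(1+\theta).$$
This is at most $n(C-c\log_+\theta)$, which proves (c). It also shows that $g(v)\le n\bar P(v)$ once $\|v\|$ exceeds a constant $a_1$. Steps 3–5 together prove (a).

For (b), apply Bernstein's inequality on $1/4$-nets of the $k_n$-sparse unit vectors, whose total size is $(9p)^{k_n}=e^{o(n)}$. W.h.p., $v^TG^TKGv\ge cn\|v\|^2$ for all $k_n$-sparse $v$. By (A.7), $r^TGv=o(n)\|v\|$ uniformly over these vectors. Hence $g(v)\le0$ when $\|v\|\ge a_0$, and Step 3 covers the remaining case. ∎

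### A.4 Lower Bound on the Gain

**Lemma A.3** (Attainment for moderate vectors). *Assume Conditions 1 and 2 and $p/n\to\infty$. For fixed $\Theta,\varepsilon>0$, w.h.p.,*
$$\max_v\{g(v)-nP_\lambda(v)\}\ge n\Gamma_n(\Theta)-(1+\varepsilon)\frac{n\Lambda}{\log(p/n)}\Psi_n(\Theta).$$

*Proof.* We first show that
$$\max_j(G_j^Tu)^2\ge\{2-o_p(1)\}\log(p/n)\|u\|^2\quad\text{uniformly in }u,\tag{A.10}$$
a version of the bound of Gluskin (1989) for Gaussian polytopes.

By the $\varepsilon$-net theorem (Blumer et al. 1989), $q\ge n$ i.i.d. points in $\mathbb R^{n-1}$ meet every half-space of probability at least $\varpi\ge8/q$, except with probability $2(2eq/n)^n2^{-\varpi q/2}$. Take $\varpi=(n/p)^{1-\varepsilon'}$ for any fixed $\varepsilon'\in(0,1)$. The exceptional probability tends to zero. The squared upper $\varpi$-quantile of the standard normal law is $\{2-2\varepsilon'+o(1)\}\log(p/n)$. This proves (A.10).

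Let $\mathcal E(\theta)=\min_v\{F_\theta(Gv)+nP_\lambda(v)\}$. Choose a minimizer $v_\theta$, and put $u_\theta=\nabla F_\theta(Gv_\theta)$. Changing one coordinate by $t$ raises $P_\lambda$ by at most $p_\lambda(|t|)$. Therefore, for all $j$ and $t$,
$$tG_j^Tu_\theta+\tfrac12t^2G_j^TK_\theta G_j+np_\lambda(|t|)\ge0 .$$
By the definition of $\psi$, this means $(G_j^Tu_\theta)^2\le4n\Lambda\,\psi\{G_j^TK_\theta G_j/(2n)\}$. With (A.7) and (A.10), we obtain, w.h.p. and for all $\theta\le\Theta$,
$$\tfrac12\|u_\theta\|^2\le(1+\varepsilon)\frac{n\Lambda}{\log(p/n)}\psi\{B_n'(\theta)\}.$$

For $\theta'<\theta$ we have $K_{\theta'}-K_\theta=(\theta-\theta')K_{\theta'}K_\theta$, and these matrices commute. Use $v_\theta$ as a competitor at $\theta'$. Then (A.4) and (A.8) give
$$\mathcal E(\theta')\le\mathcal E(\theta)+\tfrac12(\theta-\theta')\{1+\tau(\theta-\theta')\}\|u_\theta\|^2 .$$
Summing over partitions of $[0,\Theta]$ whose mesh tends to zero yields
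$$\mathcal E(0)\le\mathcal E(\Theta)+(1+\varepsilon)\frac{n\Lambda}{\log(p/n)}\Psi_n(\Theta).$$
Since $\mathcal E(\Theta)\le F_\Theta(0)=F_0(0)-n\Gamma_n(\Theta)$, the lemma follows. ∎

### A.5 Proof of Theorem 2

Put $I_n=\frac12h_0n\log n$, so that $n\Lambda\omega\sim\rho(2\gamma-1)I_n$. Define $z_i=\delta_i/(X_i+1/n)$. By Lemma A.1(b),
$$f(z)\le-\frac12\sum_{i<n}\frac{\delta_i^2}{X_i+1/n}=-\{1+o_p(1)\}I_n .$$
Also $\nabla f(z)=-z/n$ and $E\|z\|^2\le Cn^2$. Hence $f(z')\le f(z)+O_p(n)$ whenever $\|z'-z\|\le\|z\|/\sqrt n$.

If $\gamma>1$, Lemma B.1 below provides such a $z'=Gv$ with $\lceil an\rceil$ nonzero coefficients, for any $a\in(1/(2\gamma-1),1)$. If $\gamma=1$, we use that $H$ has rank $n-1$ w.h.p., and represent $z$ exactly with $n-1$ columns. Each nonzero coefficient adds at most $\Lambda\omega$ to $nQ$. In both cases,
$$n\min Q\le-\{1-\rho+o_p(1)\}I_n.\tag{A.11}$$

Next apply Lemma A.2(c) with $\phi$ replaced by $t\phi$, where $t>1/\rho$. This replaces $R_\infty$ by $R_\infty/t$, so the hypothesis of that part holds. We obtain $g\le(1+\varepsilon)t\,nP_\lambda+Cn$. Lemma A.1(b) gives $g\le\{1+o_p(1)\}I_n$. Letting $t\downarrow1/\rho$ and $\varepsilon\downarrow0$, we find that
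$$nP_\lambda(v)\ge\rho g(v)-o_p(I_n)\quad\text{uniformly in }v .$$

Let $\hat v=\hat\beta_{A^c}$. Since $F_0(0)=O_p(n)$,
$$nQ(\hat\beta)\ge F_0(0)-g(\hat v)+nP_\lambda(\hat v)\ge-(1-\rho)g(\hat v)-o_p(I_n).$$
Comparison with (A.11) gives the value of $\min Q$. It also gives $g(\hat v)=\{1+o_p(1)\}I_n$ and $nP_\lambda(\hat v)=\{\rho+o_p(1)\}I_n$, uniformly over minimizers. The bound on the model size follows from $\|\hat v\|_0\ge nP_\lambda(\hat v)/(\Lambda\omega)$.

For the error bound, the definition of $F_\theta$ gives $g(v)\le n\Gamma_n(\theta)+\|Gv\|^2/(2\theta)$. Take $\theta=n^{1-\varepsilon}$ with $\varepsilon<1/2$. By Lemma A.1(b), $\|G\hat v\|^2\ge n^{2-\varepsilon}$ w.h.p.

Since $P_\lambda(\hat v)\le Cn\lambda^2$, (A.2) shows that at most $Cn$ coordinates of $\hat v$ exceed $\lambda$ in magnitude, and that the others have $L_1$-norm at most $Cn\lambda$. Sort the coordinates by magnitude and cut them into blocks of size $n$. The Euclidean norm of each block after the first is at most $n^{-1/2}$ times the $L_1$-norm of its predecessor. The block norms therefore sum to at most $C(\|\hat v\|+\lambda\sqrt n)$.

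By a union bound, w.h.p. all $n$-column submatrices of $G$ have operator norm at most $C\sqrt{n\log p}$. Thus
$$n^{1-\varepsilon/2}\le\|G\hat v\|\le C\sqrt{n\log n}\,\big(\|\hat v\|+\sqrt{\log n}\big).$$
It follows that $\|\hat\beta-\beta_0\|\ge\|\hat v\|\ge n^{1/2-\varepsilon}$. ∎

### A.6 Proofs of Theorems 1 and 4

*Part (a).* Choose $\lambda_1$ with $n\lambda_1^2=(1+\varepsilon/2)\Lambda^*$. Lemma A.2(a) at $\lambda_1$, together with (A.2), gives w.h.p.
$$g(v)\le(1-c)nP_\lambda(v)\quad\text{for all }v.\tag{A.12}$$
For Theorem 4, replace $\Lambda^*$ by $R_0\log p$ and use Lemma A.2(b). This gives (A.12) for all $k_n$-sparse $v$. The rest of the argument compares $\hat\beta$ only with vectors supported in $A$, so it applies to both theorems.

Write $\hat v=\hat\beta_{A^c}$ and $u=\hat\beta-\tilde\beta$. By (A.12),
$$L(\tilde\beta)+cP_\lambda(\hat v)\le Q(\hat\beta)\le Q(\tilde\beta)\le L(\tilde\beta)+s\omega\lambda^2 .$$
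Thus $P_\lambda(\hat v)\le C\lambda^2$. By (A.2), boundedly many coordinates of $\hat v$ exceed $\lambda$ in magnitude, and the rest have $L_1$-norm at most $C\lambda$. Hence $\|u\|_1\le C\|u\|+C\lambda$.

The same display gives $L(\hat\beta)-L(\tilde\beta)\le C\lambda^2$. With (A.7), this implies
$$c\|u\|^2-o(1)\|u\|_1^2\le\tfrac12u^TVu\le C\lambda\|u\|_1+C\lambda^2 .$$
Consequently $\|u\|_1\le C\lambda$. In particular, the coordinates of $\hat\beta_A$ are bounded away from zero, and $P_\lambda(\hat v)\ge c\lambda\|\hat v\|_1$.

Define $\beta'$ by $\beta'_A=\hat\beta_A+V_{AA}^{-1}V_{AA^c}\hat v$ and $\beta'_{A^c}=0$. Completing the square in the active coordinates gives $L(\hat\beta)-L(\beta')=-g(\hat v)/n$. By (A.7), $\|\beta'_A-\hat\beta_A\|_1\le C\lambda\|\hat v\|_1$. On $[d,\infty)$, for any fixed $d>0$, the function $p_\lambda$ has Lipschitz constant at most $\omega\lambda^2/d$. Therefore
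$$0\ge Q(\hat\beta)-Q(\beta')\ge(c\lambda-C\lambda^3)\|\hat v\|_1 .$$
Since $\lambda\to0$, this forces $\hat v=0$.

If $\phi$ is eventually constant, then $\hat\beta$ and $\tilde\beta$ have the same penalty. Strict convexity of $L$ in the active coordinates then gives $\hat\beta=\tilde\beta$.

*Part (b).* Here $\Lambda=O(\log p)$, so $\lambda\to0$. By passing to subsequences, we may assume that $\Lambda/\log p\to\ell$ and $\log n/\log p\to\varrho\in[0,1]$. Then
$$\ell<\max\{R_0,\ (1-\varrho)R_*,\ (1-\varrho/2)R_\infty\}.$$
It suffices to find a vector that beats every vector supported in $A$.

First suppose that $\ell<R_0$. Let $\beta^*$ minimize $Q$ among vectors supported in $A$, chosen as a function of the active data. Since $L(\beta^*)-L(\tilde\beta)\le s\omega\lambda^2\to0$, the residual $r^*=\delta-WH_A\beta_A^*$ satisfies $\|r^*\|^2/n\to E\Delta$.

The scores $G_j^Tr^*/n$ are conditionally independent Gaussians. Their largest square is $\{2E\Delta+o_p(1)\}\log p/n$. By (A.7) and the definition of $R_0$, w.h.p. this exceeds $4\lambda^2\psi(V_{jj}/2)$ for every $j\notin A$. Adding the variable with the largest absolute score therefore lowers $Q$. The resulting model has size at most $s+1$, so this also proves part (b) of Theorem 4.

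Next suppose that $\ell<(1-\varrho)R_*$. Then $\varrho<1$, so $p/n\to\infty$. Choose $\Theta$ with $\ell<(1-\varrho)R(\Theta)$. By Lemmas A.1 and A.3, w.h.p. some $v$ has $g(v)-nP_\lambda(v)\ge cn$. Hence
$$\min Q\le L(\tilde\beta)-c+s\omega\lambda^2<L(\tilde\beta),$$
whereas $Q\ge L(\tilde\beta)$ on vectors supported in $A$.

In the remaining case, $0<R_0\le\ell<(1-\varrho/2)R_\infty$. Also $\varrho>0$, because $R_\infty\le R_*$. Theorem 2 applies and completes the proof. ∎

### A.7 Proof of Corollary 1

We have $B(\theta)=\frac12\int_0^\tau\theta y(t)/(1+\theta t)\,dt$. By (3), $\Gamma/B$ is at most the average of $h$ with weight $y(t)/(1+\theta t)$.

If $h$ is nondecreasing, Chebyshev's association inequality shows that this average is at most $\bar h$. Since $B'\le m/2$ and $\psi(\mu)/\mu$ is nonincreasing, $\Psi\ge B\,\psi(m/2)/(m/2)$. Hence $R\le R_0$, which proves (a).

Under the assumptions of (b), $\Psi=\omega B$ and the average is at most $h_0$. Thus $R_*=R_\infty=h_0/\omega$, while $R_0=\bar h/\omega$. ∎

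### A.8 Proof of Theorem 3

Let $T_*$ be the first observed failure time. The hypothesis gives $\Pr(T_*>c/n^2)\to0$ for every $c>0$. Hence $a_n=1/(4n^2T_*)\to\infty$ in probability.

Almost surely $H$ has rank $n-1$, so some vector with at most $n-1$ nonzero coordinates saturates the loss. W.h.p. the first failure has index $i<n$, and then $\delta_i^2\ge1/2$. Therefore, for all $\lambda$,
$$\min Q\le-na_n+n\omega\lambda^2 .$$
For every $\beta$, the Cauchy–Schwarz inequality gives $-L(\beta)\le\delta^TH\beta/n\le\operatorname{sd}(\beta)$. The convergence of $b_A$ and $V_{AA}$ in Lemma A.1 uses only Condition 2(i). So w.h.p.,
$$-L(\beta)\le C\min(1,\|\beta\|_1)\quad\text{for all }\beta\text{ supported in }A.\tag{A.13}$$

If $\omega\lambda^2\le a_n/2$, then $\operatorname{sd}(\hat\beta)\ge-L(\hat\beta)\ge na_n/2$. By (A.13), $\hat\beta$ is not supported in $A$.

Otherwise $\lambda\ge\{a_n/(2\omega)\}^{1/2}\to\infty$. The inequality $Q(\hat\beta)\le Q(0)=0$ and (A.2) give
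$$\operatorname{sd}(\hat\beta)\ge-L(\hat\beta)\ge P_\lambda(\hat\beta)\ge\phi(1)\lambda\min(\|\hat\beta\|_1,\lambda).$$
This proves the stated dichotomy. By (A.13), it also rules out every nonzero $\hat\beta$ supported in $A$. ∎

## Appendix B: Sparse Approximation by Gaussian Columns

The following lemma supplies the nearly saturated competitor used in Theorem 2. Venkataramanan, Joseph, and Tatikonda (2014) used the second moment method for sparse approximation at fixed distortion. Here the distortion is polynomially small. To keep the second moment under control, we center the candidates at the minimum-norm interpolant.

**Lemma B.1** (Approximation to polynomial accuracy). *Let $G$ be an $(n-1)\times q$ standard Gaussian matrix, with $\log q/\log n\to\gamma\in(1,\infty)$. Let $1/(2\gamma-1)<a<1$. For any nonrandom $z\ne0$, w.h.p. there is a $v$ with*
$$\|v\|_0\le\lceil an\rceil,\qquad\|Gv-z\|\le\|z\|/\sqrt n .$$

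By rotation invariance, the probability does not depend on $z$. The lemma therefore applies to any $z$ independent of $G$.

*Proof. Step 1: Reduction.* Let $k=\lceil an\rceil$. After discarding fewer than $k$ columns, we may assume that $q=kM$, where $M=n^{\gamma-1+o(1)}$ is an integer. Let $w_0=G^T(GG^T)^{-1}z$ and $\hat w=w_0/\|w_0\|$. Let $\mathcal S$ be the orthogonal complement of $\hat w$ within the row space of $G$.

The law of $(\hat w,\mathcal S)$ is invariant under orthogonal transformations of $\mathbb R^q$, and this determines it. On an enlarged probability space we may therefore assume the following.

- $\hat w=w/\|w\|$, where $Mw$ is a standard normal vector.
- $\mathcal S$ is the row space of $\tilde G\Pi$, where $\Pi=I-\hat w\hat w^T$ and $\tilde G$ is an $(n-2)\times q$ standard Gaussian matrix independent of $w$.

W.h.p. all nonzero singular values of $G$ and $\tilde G\Pi$ equal $\{1+o(1)\}\sqrt q$. For any $v$, we have $Gv=(v^T\hat w)z/\|w_0\|+G\operatorname{proj}_{\mathcal S}v$. Hence
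$$\Big\|\frac{\|w_0\|}{v^T\hat w}Gv-z\Big\|\le\frac{2\|z\|\,\|\tilde G\Pi v\|}{\sqrt q\,|v^T\hat w|}.$$
It suffices to find a $k$-sparse $v$ with
$$v^T\hat w\ge cn/\sqrt q,\qquad\|\tilde G\Pi v\|=o(\sqrt n).\tag{B.1}$$

*Step 2: Random candidates.* Split the coordinates into $k$ blocks of size $M$, and put $\nu=M^{-1}\log n$. W.h.p. $\|w\|\sim k/\sqrt q$, $\|w\|_\infty\le\nu$, and $\|w_{\mathcal B}\|_1\in[1/2,1]$ for every block $\mathcal B$. Fix such a $w$.

Independently in each block, choose one index $j$ with probability $|w_j|/\|w_{\mathcal B}\|_1$. Set $v_j=\operatorname{sgn}(w_j)\|w_{\mathcal B}\|_1U$, where $U$ is an independent uniform variable on $[1/2,3/2]$. Set the other coordinates of the block to zero.

Then $u=v-w$ has mean zero and independent blocks. For large $n$, it satisfies $\|u_{\mathcal B}\|\in[1/5,2]$ and $\operatorname{Cov}(u)\preceq2\nu I$. By Chebyshev's inequality, the event $\mathcal A=\{|u^T\hat w|\le\sqrt{\nu\log n}\}$ has probability $1-o(1)$.

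Let $\varepsilon_n=1/\log n$. Suppose that some candidate in $\mathcal A$ has $\|\tilde Gu\|\le\varepsilon_n\|u\|$. Then $v^T\hat w=\|w\|+u^T\hat w\sim k/\sqrt q$. Since $\|\tilde G\hat w\|\le2\sqrt n$ w.h.p.,
$$\|\tilde G\Pi v\|=\|\tilde G\Pi u\|\le\|\tilde Gu\|+\|\tilde G\hat w\|\,|u^T\hat w|=o(\sqrt n).$$
Such a candidate satisfies (B.1).

*Step 3: Second moment.* Let $\mathcal N$ be the probability, given $\tilde G$, that a random candidate has these two properties. Put
$$P_0=\Pr(\chi^2_{n-2}\le\varepsilon_n^2),\qquad S_0=P_0^{1/n}=n^{-1/2+o(1)}.$$
Then $E\mathcal N=\{1-o(1)\}P_0$.

Let $u'$ be an independent copy of $u$, and let $S$ be the sine of the angle between them. Given $u$ and $u'$, the density of $(\tilde Gu/\|u\|,\tilde Gu'/\|u'\|)$ is at most $(2\pi S)^{-(n-2)}$. The probability that both vectors have norm at most $\varepsilon_n$ is thus at most $\min(e^{\varepsilon_n^2}S^{-n}P_0^2,P_0)$. Hence
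$$E\mathcal N^2\le e^{\varepsilon_n^2}P_0^2\,E(S\vee S_0)^{-n}.$$
Since $\Pr(\mathcal N>0)\ge(E\mathcal N)^2/E\mathcal N^2$, it remains to show that $E(S\vee S_0)^{-n}\le1+o(1)$.

*Step 4: Nearly parallel pairs.* Choose $a'<a$ with $a'(2\gamma-1)>1$. Choose $C_1\ge1$ with $a(1-9/C_1^2)\ge a'$, and put $s_1=1/(9C_1)$.

Suppose that $S\le x\le s_1$. Then $\|u'-tu\|\le3x\sqrt k$ for some $t\in x\mathbb Z$ with $|t|\le11$. Consequently $\|u'_{\mathcal B}-tu_{\mathcal B}\|\le C_1x$ in at least $a'n$ blocks.

Within a block, $v'_{\mathcal B}$ lies on one of $M$ segments. These have length at least $1/2$, are more than $1/4$ apart, and each has probability at most $2\nu$. Any ball of radius $C_1x$ therefore has probability at most $8C_1\nu x$. A union bound over $t$ and the set of blocks gives
$$\Pr(S\le x)\le C^nx^{-1}(\nu x)^{a'n}.$$
Summing over the $O(\log n)$ dyadic values of $x$ between $S_0$ and $s_1$, we obtain
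$$\begin{aligned}E\{(S\vee S_0)^{-n};S\le s_1\}&\le C^n\nu^{a'n}S_0^{-(1-a')n-1}\\&=\exp\big[-\{a'(\gamma-\tfrac12)-\tfrac12+o(1)\}n\log n\big]\to0 .\end{aligned}$$

*Step 5: The other pairs.* On $S>s_1$, we have $-\log S\le C(1-S^2)$. Therefore $S^{-n}\le\exp\{C(u^Tu')^2/n\}$.

The inner product $u^Tu'$ is a sum of $k$ independent centered variables, each bounded by $4$ and of variance at most $C\nu$. For any one of them, say $\zeta$, and any fixed $t>0$, splitting at $|\zeta|=\nu^{1/4}$ gives
$$E\exp(\zeta^2/t^2)\le\exp(\nu^{1/2}/t^2)+C\nu^{1/2}\exp(16/t^2)\to1 .$$
Their sub-Gaussian norms thus tend to zero uniformly, and so does the sub-Gaussian norm of $u^Tu'/\sqrt n$. Hence $E\exp\{C(u^Tu')^2/n\}\to1$. Together with Step 4, this completes the proof. ∎
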